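# A tanh² Law for Certifying the Misfit of a Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRASP test of Javanmard and Mehrabi gives distribution-free lower confidence bounds on the *misfit* of a binary classifier, its average $f$-divergence from the true conditional law. We ask what fraction of the misfit any such bound can reach. Let the classifier be bounded away from 0 and 1. Suppose that it and the true conditional law are constant on the cells of a known partition, and that each occupied cell has unknown probability at least $1/k$. We observe $N$ feature vectors, $n$ of them labeled, where $n^2/k\to\infty$ and $N\log(n^2/k)/k\to c<\infty$.

We prove that, for every continuous nondegenerate $f$, no valid bound can guarantee more than the fraction
$$\tanh^2\sqrt c$$
of the misfit. For the $\chi^2$-divergence, an explicit bound attains this fraction and has finite-sample coverage under every distribution. For the classifier $\hat\eta\equiv1/2$ and $n\le k^\gamma$ with $\gamma<3/4$, we find the exact fraction for every such $f$. For fixed small positive tolerance and separation, fully labeled distribution-free testing takes order $k/\log k$ samples, while model-X testing takes polynomially fewer.

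## 1 Introduction

A probabilistic classifier $\hat\eta:\mathcal X\to[0,1]$ is meant to approximate $\eta(x)=\mathbb P(Y=1\mid X=x)$. Javanmard and Mehrabi [JM24] assess this approximation through the tolerance hypothesis
$$H_0:\quad \mathcal D_f(P):=\mathbb E\Big[D_f\big(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X))\big)\Big]\le\tau ,\tag{1}$$
where $P$ is the law of $(X,Y)$. Their test, GRASP, controls its size without assumptions on $P$. Inverting it gives a lower confidence bound for the misfit $\mathcal D_f(P)$.

This bound can be far below the truth. In their experiments the true KL misfit is 2.78. The distribution-free test rejects tolerances up to about 1, and the model-X test, which knows the feature distribution, rejects up to about 2. They also identify a Jensen gap in the distribution-free statistic that survives infinitely many bins and randomizations [JM24, Proposition 3.8]. These findings concern one family of tests, and they leave a general question open:

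*(∗) What fraction of the misfit can a distribution-free procedure certify, and how does it depend on what is known about the features?*

The question needs a class of alternatives, since no test has power uniformly over all laws. We take the class in which the misfit is spread over cells of probability at least $1/k$. Validity is still required under every law. Unlabeled features let us move between the two settings of [JM24]: $N=n$ is the distribution-free setting, and unlimited $N$ is the model-X setting.

For the $\chi^2$-divergence the answer is, asymptotically,
$$\tanh^2\sqrt{\frac{N\log(n^2/k)}{k}},$$
and no other $f$-divergence allows more. For example, certifying half of the $\chi^2$ misfit from labeled data takes $(\log^2(1+\sqrt2)+o(1))\,k/\log k$ samples. Once $n\gg\sqrt k$, labels enter the formula only through a logarithm, while feature vectors enter linearly.

### 1.1 Related works

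**Goodness-of-fit.** Besides [JM24], Chen and Lei [CL26] give a tolerant test for black-box classifiers by a reduction to two-sample testing. Barber [B20] proves impossibility results for distribution-free inference on $\eta$ with nonatomic features. Lee and Barber [LB21] show that inference becomes possible when the effective support size is well below $n^2$. Our statistic reweights the within-cell pair statistics used for calibration error in [KLM19, LHHD23].

**Large alphabets.** The order $k/\log k$ is familiar from estimating entropy and support size [VV11, JVHW15, WY19] and from tolerant identity testing [CJKL22]. We follow the scheme of that literature: Poissonization, unbiased estimation of an approximating function, and two priors with nearly identical data distributions.

The closest paper in method is that of Wu and Yang [WY19]. They use Chebyshev polynomials under the same minimum-mass condition, and their upper and lower constants for support size differ by a factor of about six. Ferreira Pinto and Harms [FH25] use these polynomials for one-sided inference without the mass condition. Polyanskiy and Wu [PW19] apply complex analysis to related Poisson mixtures. We use a damped form of the classical entire analogue of the Chebyshev polynomial, and match it with an explicit prior analyzed by Poisson summation.

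**Knowledge of the features.** A known feature distribution is known to help in estimating explained variance [KV18] and treatment effects with discrete covariates [ZBHK24]. The latter is the closest result in substance. It proves a squared-error lower bound of order $k^2/(n\log n)^2$ when the covariate law is unknown, against an upper bound of order $k^2/n^2$ (both plus $1/n$). We know of no earlier sharp threshold for (1), or exact exchange rate between its labeled and unlabeled samples.

### 1.2 Summary of contributions and organization

- Section 2 defines the alternatives and the certifiable fraction.
- Section 3 gives the ceiling for all $f$ (Theorem 3.1) and a procedure that attains it for $\chi^2$ (Theorem 3.4). For other $f$ it gives the exact fraction when $\hat\eta\equiv1/2$ and labels are scarce (Theorem 3.5), and the optimal order of the sample size (Theorem 3.6). We do not determine the exact fraction for other $f$ with fully labeled data.
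- Section 4 deduces a polynomial separation between the model-X and distribution-free settings, and locates GRASP relative to these limits.
- Appendix A contains the proofs.

### 1.3 Notation

We write $(m)_r=m(m-1)\cdots(m-r+1)$, and $\mathsf{Poi}(\lambda)$ for the Poisson law. Logarithms are natural, and limits are taken as $k\to\infty$. The level $\alpha\in(0,1)$ is fixed.

## 2 Problem formulation

Fix $b_0\in(0,1/2]$ and assume $b_0\le\hat\eta\le1-b_0$. Let $f:[0,\infty)\to\mathbb R$ be convex and continuous with $f(1)=0$, and put
$$d_f(u,b)=b\,f\Big(\frac ub\Big)+(1-b)\,f\Big(\frac{1-u}{1-b}\Big).$$
Then $\mathcal D_f(P)=\mathbb E\,d_f(\eta(X),\hat\eta(X))$. We assume that $f$ is *nondegenerate*, meaning $d_f(u,b)>0$ for $u\ne b$. This covers total variation, KL and Hellinger. It also covers $f(t)=(t-1)^2$, for which
$$d_{\chi^2}(u,b)=\frac{(u-b)^2}{b(1-b)} .$$
Define
$$\Lambda_f=\min_{b_0\le b\le1-b_0}\big\{b\,d_f(1,b)+(1-b)\,d_f(0,b)\big\}>0 ,$$
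so that $\Lambda_{\chi^2}=1$.

The pairs $(X_i,Y_i)$ are i.i.d. from $P$. We observe $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$, with $n\le N$. We are given a countable measurable partition $\{C_j\}$ of $\mathcal X$ with at least $k$ nonempty cells, such as the values of a categorical feature or the leaves of a tree. The partition and $\hat\eta$ may depend on $k$. The probabilities $p_j=P(X\in C_j)$ are unknown.

**Definition 2.1** (alternatives). The class $\mathcal Q_k$ consists of the laws under which at most $k$ of the $p_j$ are positive and $(\eta(X),\hat\eta(X))$ is almost surely constant on each cell. The class $\mathcal P_k\subset\mathcal Q_k$ consists of those laws for which every positive $p_j$ is at least $1/k$.

**Definition 2.2** (certifiable fraction). A possibly randomized statistic $\hat\tau$ is *valid* if $\mathbb P(\hat\tau\le\mathcal D_f(P))\ge1-\alpha$ for every law $P$. Given sample sizes $n=n_k$ and $N=N_k$, a number $\kappa$ is *certifiable* if there are valid statistics $\hat\tau_k$ such that, for every $\varepsilon>0$,
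$$\inf_{P\in\mathcal P_k}\mathbb P\big(\hat\tau_k\ge\kappa\,\mathcal D_f(P)-\varepsilon\big)\to1 .$$
The supremum of the certifiable numbers is denoted $\kappa_f^*$.

If $\hat\tau$ is valid, rejecting when $\hat\tau>\tau$ is a level-$\alpha$ test of (1). Our main regime is
$$\ell:=\log\frac{n^2}{k}\to\infty,\qquad \frac{N\ell}{k}\to c\in[0,\infty).\tag{2}$$
Under (2), $N\le k$ and $\ell\le\log n$ for large $k$.

## 3 Distribution-free setting

### 3.1 Lower bound

**Theorem 3.1.** *Assume (2). Let $0<\tau<\tau'$ satisfy $\tau+\tau'\le\Lambda_f$ and $\tau/\tau'>\tanh^2\sqrt c$. Then every sequence of tests $\Phi_k$ satisfies*
$$\inf_{P\in\mathcal P_k:\ \mathcal D_f(P)\ge\tau'}\mathbb E\,\Phi_k\ \le\ \sup_{P\in\mathcal P_k:\ \mathcal D_f(P)\le\tau}\mathbb E\,\Phi_k+o(1).$$
*Consequently $\kappa_f^*\le\tanh^2\sqrt c$.*

The proof is in Section A.2. The bound holds even for tests that control their size only on $\mathcal P_k$.

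The hard instance is explicit. Take $h$ slightly above $2\sqrt c$. A cell of type $i\in\mathbb Z$ has probability about $u_i/k$, where
$$u_i=1+(\pi i/h)^2,$$
and type $i$ occurs with frequency roughly proportional to $u_i^{-2}$. The misfit sits on the even types under the alternative and on the odd types under the null.

The classical expansions $\sum_iu_i^{-1}=h\coth h$ and $\sum_i(-1)^iu_i^{-1}=h/\sinh h$ give the ratio of the two misfits:
$$\frac{\sum_{i\text{ odd}}u_i^{-1}}{\sum_{i\text{ even}}u_i^{-1}}=\frac{\cosh h-1}{\cosh h+1}=\tanh^2\frac h2 .\tag{3}$$

The misfit has a random direction in each cell, so it can be noticed only in cells seen at least twice. The next lemma shows that among such cells the two parities are almost exactly balanced, whatever the count.

**Lemma 3.2.** *Let $a,\omega,s>0$ and $\lambda_i=a+(\pi i/\omega)^2$. Draw $I\in\mathbb Z$ with $\mathbb P(I=i)\propto\lambda_i^{-2}e^{-s\lambda_i}$, and then draw $M\sim\mathsf{Poi}(\lambda_I)$. If $\Omega=\omega/\sqrt{1+s}$ exceeds an absolute constant, then $\rho_m:=\mathbb E[(-1)^I\mid M=m]$ satisfies*
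$$|\rho_m|\le3\Omega\,e^{-\Omega^2/8}\qquad\text{for every }m\ge2 .$$

The proof is in Section A.1.

### 3.2 Test statistic

Let $H$ be a symmetric function of $D\ge2$ labeled points, with $|H|\le B$. Let $\theta_j$ be its mean when its arguments are i.i.d. from $P(\cdot\mid X\in C_j)$. We call $H$ *admissible* for $f$ if, for every $P$ and every $j$ with $p_j>0$,
$$\theta_j\le\mathbb E\big[d_f(\eta(X),\hat\eta(X))\mid X\in C_j\big].\tag{4}$$

For the $\chi^2$-divergence we take $D=2$, $B=1/b_0$ and
$$H=Z_1Z_2,\qquad Z=\frac{Y-\hat\eta(X)}{\sqrt{\hat\eta(X)(1-\hat\eta(X))}} .\tag{5}$$
Here $\theta_j=\mathbb E[Z\mid X\in C_j]^2$, so (4) follows from Jensen's inequality. It is an equality for $P\in\mathcal Q_k$.

Assume $n\le N\le k$ and $\ell_D:=\log(n^D/k^{D-1})>0$. Choose $s\in(0,1/2]$ and set
$$q=D-1,\quad \delta=\frac nN,\quad \bar N=(1-s)N,\quad a=\frac{\bar N}k,\quad \omega=2(1-s)\sqrt{\ell_D},\quad h=\frac{\omega\sqrt a}{q}.$$
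Define an entire function and a sequence of weights by
$$\Psi(z)=\left(\frac{\cosh h-e^{-sz/q}\cos\big(\tfrac\omega q\sqrt{z-a}\big)}{\cosh h+1}\right)^{q},\qquad \psi(m)=\frac{d^m}{dz^m}\big[e^z\Psi(z)\big]\Big|_{z=0}.\tag{6}$$
Thus $\mathbb E\,\psi(M)=\Psi(\lambda)$ when $M\sim\mathsf{Poi}(\lambda)$. Finally, put
$$\Gamma=\sup_{m\ge1}\big\{|\psi(m)|+m|\psi(m)-\psi(m-1)|\big\},\qquad \sigma=DB\Gamma\sqrt{\frac5{\bar N\delta^D}} .$$

**Algorithm 1** (lower confidence bound).

1. Draw independently $n'\sim\mathsf{Poi}((1-s)n)$ and $N'-n'\sim\mathsf{Poi}((1-s)(N-n))$. If $n'>n$ or $N'>N$, return $\hat\tau=0$.
2. Let $M_j$ be the number of $X_1,\dots,X_{N'}$ in $C_j$.
3. Let $S_j$ be the sum of $H$ over ordered $D$-tuples of distinct indices in $\{1,\dots,n'\}$ whose features all lie in $C_j$.
4. Return $\hat\tau=\max(\hat U-\sigma/\sqrt\alpha,\,0)$, where
$$\hat U=\frac1{\bar N\delta^D}\sum_{j:\,M_j\ge D}M_j\,\psi(M_j-1)\,\frac{S_j}{(M_j)_D}.$$

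For $D=2$, the usual debiased statistic corresponds to $\psi(m)=\mathbb 1\{m\ge1\}$. It recovers a fraction of about $N/k$ of the misfit in a cell of probability $1/k$, which vanishes under (2). The oscillating weights (6) recover a constant fraction, and in expectation they never overcount a cell of any size.

### 3.3 Size and power of the test

**Theorem 3.3.** *If $H$ is admissible, the output of Algorithm 1 is valid. For every $P$ and $\beta>0$, with probability at least $1-\beta-2/(s^2n)$,*
$$\hat\tau\ \ge\ \sum_jp_j\theta_j\Psi(\bar Np_j)-\sigma\big(\alpha^{-1/2}+\beta^{-1/2}\big).$$
*Moreover $0\le\Psi\le1$ on $[0,\infty)$, and*
$$\Psi(\bar Np)\ge\tanh^{2q}\left(\frac{(1-s)^{3/2}}q\sqrt{\frac{N\ell_D}k}\right)\ \text{ for }p\ge\frac1k,\qquad \sigma\le C_DB\,s^{-3/2}e^{-s\ell_D/2},\tag{7}$$
*where $C_D$ depends only on $D$.*

The proof is in Section A.3. With the kernel (5), this guarantee meets the lower bound.

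**Theorem 3.4** (the $\tanh^2$ law). *Under (2),*
$$\kappa^*_{\chi^2}=\tanh^2\sqrt c .$$

*Now fix $0<\tau<\tau'$ with $\tau+\tau'\le1$, and a target power in $(\alpha,1)$. Let $N^*$ be the least $N$ at which a level-$\alpha$ test of $\mathcal D_{\chi^2}\le\tau$ has this power against every $P\in\mathcal P_k$ with $\mathcal D_{\chi^2}(P)\ge\tau'$. If all features are labeled, then*
$$N^*=(1+o(1))\,\operatorname{artanh}^2\!\Big(\sqrt{\tau/\tau'}\Big)\,\frac k{\log k}.$$
*If $n=\lceil k^\gamma\rceil$ with $1/2<\gamma<1$, then $N^*$ is this expression divided by $2\gamma-1$.*

The proof is in Section A.4.

### 3.4 Other divergence functions

For the classifier $\hat\eta\equiv1/2$, write $\varphi(t)=d_f\big(\tfrac{1+t}2,\tfrac12\big)=\tfrac12\big(f(1+t)+f(1-t)\big)$, and put
$$r_f=\frac{\inf_{0<t\le1}\varphi(t)/t^2}{\sup_{0<t\le1}\varphi(t)/t^2}.$$

**Theorem 3.5.** *Let $\hat\eta\equiv1/2$ and assume (2). Then $\kappa_f^*\ge r_f\tanh^2\sqrt c$. Equality holds if $n\le k^\gamma$ for a fixed $\gamma<3/4$.*

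The proof is in Section A.5. For KL and Hellinger, $\varphi(t)/t^2$ is a power series with nonnegative coefficients, so its extremes are at the endpoints. The three divergences studied in [JM24] therefore have
$$r_{\mathsf{KL}}=\frac1{2\log2},\qquad r_{\mathsf H}=\frac{2+\sqrt2}8,\qquad r_{\mathsf{TV}}=0 .$$

For a general classifier and a general $f$, the lower bound has the right order. This remains true without the minimum-mass condition.

**Theorem 3.6.** *For $0\le\tau<\tau'$ there are $\gamma<1$ and $C<\infty$, depending only on $f,b_0,\tau,\tau'$, with the following property. If $n\ge k^\gamma$ and $N\ge Ck/\log k$, there is a level-$\alpha$ test of (1) whose power tends to one uniformly over $P\in\mathcal Q_k$ with $\mathcal D_f(P)\ge\tau'$.*

The proof is in Section A.6.

## 4 Model-X setting

### 4.1 The value of the feature distribution

When the law of $X$ is known, unlabeled features can be simulated at no cost.

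**Corollary 4.1.** *Let $0<\tau<\tau'$ with $\tau+\tau'\le\Lambda_f$, and fix a target power in $(\alpha,1)$. Consider level-$\alpha$ tests of (1) against $\{P\in\mathcal Q_k:\mathcal D_f(P)\ge\tau'\}$.*

*(a) With labeled data alone, the sample complexity is $\Theta(k/\log k)$.*

*(b) In the model-X setting it is $O(k^\gamma)$ for some $\gamma<1$. For $\chi^2$, any $n$ with $n/\sqrt k\to\infty$ suffices.*

The proof is in Section A.6. The scale $\sqrt k$ is the familiar threshold at which repeated cells first appear [LB21].

### 4.2 Comparison with GRASP

Both versions of GRASP place each test point in one of $L$ bins by ranking its score among counterfeit scores. If the bins have probabilities $g_1,\dots,g_L$, the procedure infers a lower bound on the surrogate $L^{-1}\sum_lf(Lg_l)$. We assume that ties are absent or broken at random.

**Proposition 4.2.** *Let $\hat\eta\equiv1/2$. In either version of GRASP, let the score be built from the law of $X$ and an independent sample of $n_0$ labeled points. If $n_0+L=o(k)$, there are laws $P_k\in\mathcal P_k$ with $\mathcal D_f(P_k)=\varphi(1)>0$ under which the surrogate tends to zero in probability.*

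The proof is in Section A.7. Thus GRASP needs order $k$ training labels or bins before its surrogate reflects this misfit. Corollary 4.1 shows how far one can go below $k$ labels: by a factor of order $\log k$ and no more without knowledge of the features, and by a power of $k$ with it.

## References

[B20] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[CJKL22] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[CL26] Y. Chen, J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470.

[FH25] R. Ferreira Pinto Jr., N. Harms. Testing support size more efficiently than learning histograms. *STOC*, 2025.

[JM24] A. Javanmard, M. Mehrabi. GRASP: a goodness-of-fit test for classification learning. *J. R. Stat. Soc. B*, 2024. arXiv:2209.02064.

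[JVHW15] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[KLM19] A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.

[KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[LB21] Y. Lee, R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

[LHHD23] D. Lee, X. Huang, H. Hassani, E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. *JMLR*, 2023.

[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[PW19] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[VV11] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

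[WY19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[ZBHK24] Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proofs of theorems and lemmas

### A.1 Proof of Lemma 3.2

Write $\widehat Q(\xi)=\int_{\mathbb R}Q(w)e^{-\mathrm i\xi w}\,dw$. We first show that $Q_r(w)=w^{2r}e^{-w^2}$ satisfies, for every integer $r\ge0$,
$$|\widehat Q_r(\xi)|\le(3+|\xi|)\,e^{-\xi^2/8}\,\widehat Q_r(0).\tag{8}$$

By symmetry take $\xi>0$. Shift the contour to $w=u-\mathrm iV$ with $V=\xi/4$, and substitute $y=u^2+V^2$. This gives
$$|\widehat Q_r(\xi)|\le e^{-\xi V+2V^2}\int_{\mathbb R}(u^2+V^2)^re^{-u^2-V^2}\,du=e^{-\xi^2/8}\int_{V^2}^\infty\frac{y^re^{-y}}{\sqrt{y-V^2}}\,dy .$$
For $y\ge V^2+1$ we have $(y-V^2)^{-1/2}\le(1+V)y^{-1/2}$, so this range contributes at most $(1+V)\widehat Q_r(0)$ to the integral. The range $[V^2,V^2+1]$ contributes at most $2\max Q_r$.

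The maximum of $Q_r$ is at $\sqrt r$, and $(\log Q_r)''\ge-4$ to the right of that point. Since $Q_r$ is even,
$$\widehat Q_r(0)\ge2\max Q_r\int_0^\infty e^{-2t^2}dt\ge\max Q_r .$$
This proves (8).

Now fix $m\ge2$. As a function of $i$,
$$\mathbb P(I=i,M=m)\propto\lambda_i^{m-2}e^{-(1+s)\lambda_i}\propto Q(\pi i/\Omega),\qquad Q(w)=\big((1+s)a+w^2\big)^{m-2}e^{-w^2}.$$
The function $Q$ is a nonnegative combination of the $Q_r$, so it also satisfies (8). By Poisson summation,
$$\rho_m=\frac{\sum_i(-1)^iQ(\pi i/\Omega)}{\sum_iQ(\pi i/\Omega)}=\frac{\sum_{j\text{ odd}}\widehat Q(j\Omega)}{\sum_{j\text{ even}}\widehat Q(j\Omega)}.$$
As $\Omega\to\infty$, (8) bounds the last numerator in absolute value by $(2+o(1))\Omega e^{-\Omega^2/8}\widehat Q(0)$. It also shows that the denominator is $(1+o(1))\widehat Q(0)$. Both error terms depend on $\Omega$ alone. ∎

### A.2 Proof of Theorem 3.1

**Parameters.** Fix $h>2\sqrt c$ with $\kappa:=\tanh^2(h/2)<\tau/\tau'$. Then fix $s\in(0,1)$ with $h^2>4(1+s)^4c$. Implicit constants may depend on $h,s,f,b_0$. Put
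$$\omega=2(1+s)\sqrt\ell,\qquad a=\frac{h^2}{\omega^2}\to0,\qquad k'=\frac k{1+s}.$$

Let $I$ be as in Lemma 3.2 and set $U=\lambda_I/a=u_I\ge1$, so that $\mathbb P(I=i)\propto u_i^{-2}e^{-sau_i}$. By dominated convergence, the normalizing constant and $\mathbb EU$ have finite positive limits. By (3),
$$\frac{\mathbb E[U;\,I\text{ even}]}{\mathbb EU}\to\frac1{1+\kappa},\qquad\frac{\mathbb E[U;\,I\text{ odd}]}{\mathbb EU}\to\frac\kappa{1+\kappa}.\tag{9}$$
Since $e^{-sau_i}\le e^{-s\pi^2i^2/\omega^2}$, we also have
$$\mathbb EU^2=O(\omega),\qquad\mathbb EU^4=O(\omega^5).\tag{10}$$

**The two priors.** Let $J=\lfloor k'/\mathbb EU\rfloor$, which is at most $k$ and of order $k$. Pick points $x_1,\dots,x_J$ in distinct cells, and write $b_j=\hat\eta(x_j)$. Draw i.i.d. copies $(I_j,U_j)$ of $(I,U)$, and give $x_j$ probability $p_j=U_j/\sum_{i\le J}U_i$.

Under prior 1, call cell $j$ *active* when $I_j$ is even. Under prior 0, call it active when $I_j$ is odd. An inactive cell has $\eta(x_j)=b_j$. In each active cell, independently, with probability
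$$\frac{\tau+\tau'}{b_jd_f(1,b_j)+(1-b_j)d_f(0,b_j)}\le1$$
draw $\eta(x_j)\in\{0,1\}$ from $\mathsf{Bern}(b_j)$, and otherwise set $\eta(x_j)=b_j$. An active cell then has
$$\mathbb E\,\eta(x_j)=b_j,\qquad\mathbb E\,d_f(\eta(x_j),b_j)=\tau+\tau'.$$

The function $d_f$ is bounded, and $\omega=o(k)$. So Chebyshev's inequality with (9) and (10) gives $\sum_jU_j/k'\to1$ and
$$\mathcal D_f(P)\to\frac{\tau+\tau'}{1+\kappa}>\tau'\ \text{ under prior 1},\qquad\mathcal D_f(P)\to\frac{\kappa(\tau+\tau')}{1+\kappa}<\tau\ \text{ under prior 0},$$
all in probability. With probability tending to one, $\sum_jU_j\le k$, and then $P\in\mathcal P_k$.

**A Poisson experiment.** For large $k$,
$$ak'=\frac{h^2k}{4(1+s)^3\ell}\ge(1+s)N .$$
Observe $M_j\sim\mathsf{Poi}(aU_j)$ points at $x_j$. Label each one independently with probability $(1+s)n/(ak')\le1$, and let $A_j$ be the number labeled.

With probability tending to one, there are at least $N$ points, of which at least $n$ are labeled. Given $P$ and the two totals, the labeled and unlabeled points, each put in random order, are independent i.i.d. samples. Discarding the surplus points and labels reproduces the original experiment. It therefore suffices to show that the two laws of the Poisson data are $o(1)$ apart in total variation.

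**Indistinguishability.** The cells are independent, and $(M_j,A_j)$ has the same law under both priors. Condition on this pair.

If $A_j\le1$, the labels have the same law under both priors, because $\eta(x_j)$ has mean $b_j$ whether or not the cell is active.

If $A_j\ge2$, then $M_j\ge2$. The cell is active with probability $(1+\rho_{M_j})/2$ under prior 1 and $(1-\rho_{M_j})/2$ under prior 0. Given its activity, its labels have the same law under both priors. By data processing, the conditional $\chi^2$-divergence is at most $4\rho_{M_j}^2/(1-\rho_{M_j}^2)$. Lemma 3.2, with $\Omega^2=4(1+s)\ell$, bounds this by $O(\omega^2e^{-(1+s)\ell})$.

Given $U_j$, the count $A_j$ is Poisson with mean $(1+s)^2nU_j/k$. Hence
$$\sum_j\mathbb P(A_j\ge2)=O\Big(\frac{n^2}k\,\mathbb EU^2\Big)=O(\omega e^\ell).$$
The $\chi^2$-divergences of the cells therefore sum to $O(\omega^3e^{-s\ell})=o(1)$. Since $1+\chi^2$ is multiplicative over independent cells, the total variation distance tends to zero. This proves the first claim.

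Finally, suppose some $\kappa'>\tanh^2\sqrt c$ were certifiable. Choose $\tau,\tau'$ with $\tau+\tau'\le\Lambda_f$ and $\tanh^2\sqrt c<\tau/\tau'<\min(\kappa',1)$. The test $\mathbb 1\{\hat\tau_k>\tau\}$ would have level $\alpha$ and power tending to one, contradicting the first claim. ∎

### A.3 Proof of Theorem 3.3

**The function $\Psi$.** The term $e^{-s\lambda/q}\cos(\frac\omega q\sqrt{\lambda-a})$ equals $\cosh h$ at $\lambda=0$. It lies in $[0,\cosh h]$ for $0\le\lambda\le a$, and in $[-1,1]$ for $\lambda\ge a$. Hence $0\le\Psi\le1$ on $[0,\infty)$, and $\Psi\ge\tanh^{2q}(h/2)$ on $[a,\infty)$. This is the first part of (7). Also, $\Psi$ vanishes to order at least $q$ at zero, so $\psi(m)=0$ for $m<q$.

**The weights.** By the binomial theorem,
$$e^z\Psi(z)=c_0e^z+\sum_{i=1}^qc_iG_i(z),\qquad G_i(z)=e^{\nu_iz}\cos^i\big(\tfrac\omega q\sqrt{z-a}\big),$$
where $\sum_{i=0}^q|c_i|=1$ and $\nu_i=1-is/q\in[1-s,\,1-s/q]$.

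Let $v=|\operatorname{Im}\sqrt{z-a}|$. Since $a\le1$,
$$2v^2=|z-a|-\operatorname{Re}(z-a)\le|z|-\operatorname{Re}z+2 .$$
The cosine power has modulus at most $e^{\omega v}$, and $\omega v\le\omega^2/(8\nu_i)+2\nu_iv^2$. Therefore
$$|G_i(z)|\le Ke^{\nu_i|z|},\qquad K=e^{2+(1-s)\ell_D/2}.$$
For $m\ge1$, Cauchy's estimate on the circle $|z|=m/\nu_i$ gives
$$|G_i^{(m)}(0)|\le K\,m!\,(e\nu_i/m)^m\le eK\sqrt m\,\nu_i^m .$$
Together with $|G_i(0)|\le K$, this yields $|\psi(m)-c_0|\le eK\sqrt{m+1}\,e^{-sm/q}$ for all $m\ge0$.

It follows that $\Gamma\le C(q/s)^{3/2}K$ for an absolute constant $C$. Since $N\le k$, we have $\bar N\delta^D=(1-s)n^D/N^{D-1}\ge e^{\ell_D}/2$. These two bounds give the second part of (7).

**The mean.** Extend the data to an infinite i.i.d. sequence, so that $\hat U$ is defined for all $n',N'$. The cells then contain independent Poisson samples. We have $M_j\sim\mathsf{Poi}(\lambda_j)$ with $\lambda_j=\bar Np_j$, and each point is labeled with probability $\delta$.

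Let $F_j=w(M_j)S_j$, where $w(m)=m\psi(m-1)/(m)_D$ for $m\ge D$ and $w(m)=0$ otherwise. We have $\mathbb E[S_j\mid M_j]=\delta^D(M_j)_D\theta_j$, and $\psi$ vanishes below $q$. Hence
$$\mathbb EF_j=\delta^D\theta_j\,\mathbb E[M_j\psi(M_j-1)]=\delta^D\theta_j\lambda_j\Psi(\lambda_j).$$
By (4), $d_f\ge0$ and $0\le\Psi\le1$,
$$\mathbb E\hat U=\sum_jp_j\theta_j\Psi(\bar Np_j)\le\mathcal D_f(P).\tag{11}$$

**The variance.** We use the Poincaré inequality [LP17, Theorem 18.7]. For a square-integrable function $F$ of a Poisson process with intensity measure $\mu$, it states that
$$\operatorname{Var}F\le\mathbb E\int(\Delta_zF)^2\,\mu(dz),$$
where $\Delta_zF$ is the change in $F$ when the point $z$ is added.

Fix a cell and drop its index. Let $A$ be its number of labeled points, and put $R_i=(A)_i/(M)_i$, with $R_i=0$ if $M<i$. Then $0\le R_D\le R_q\le1$ and $\mathbb ER_i^2\le\mathbb ER_i\le\delta^i$.

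If $M<D$ then $S=0$. For $M\ge D$,
$$|w(M+1)-w(M)|=\frac{|M(\psi(M)-\psi(M-1))-q\psi(M)|}{(M)_D}\le\frac{q\Gamma}{(M)_D}.$$
So adding an unlabeled point changes $F$ by at most $q\Gamma BR_D$.

Adding a labeled point also creates $D(A)_q$ new tuples. When there are any, their weight is $w(M+1)=\psi(M)/(M)_q$. The total change is then at most $(q+D)\Gamma BR_q$.

Unlabeled points have total intensity at most $\lambda$, and labeled points have total intensity $\delta\lambda$. Hence
$$\operatorname{Var}F\le\Gamma^2B^2\big(q^2+(q+D)^2\big)\delta^D\lambda\le5D^2\Gamma^2B^2\delta^D\lambda .$$
Summing over the cells gives $\operatorname{Var}\hat U\le\sigma^2$.

**Conclusion.** By (11) and Chebyshev's inequality, $\hat U-\sigma/\sqrt\alpha$ exceeds $\mathcal D_f(P)$ with probability at most $\alpha$. Returning zero never violates coverage, so $\hat\tau$ is valid.

Chebyshev's inequality also shows that step 1 stops early with probability at most $2/(s^2n)$, and that $\hat U<\mathbb E\hat U-\sigma/\sqrt\beta$ with probability at most $\beta$. This gives the lower bound on $\hat\tau$. ∎

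### A.4 Proof of Theorem 3.4

Apply Theorem 3.3 with the kernel (5) and $s=\ell^{-1/2}$. Then $\sigma=O(\ell^{3/4}e^{-\sqrt\ell/2})\to0$ and $s^2n\ge n/\log n\to\infty$. Take $\beta=\sigma$. Uniformly over $\mathcal P_k$, with probability tending to one,
$$\hat\tau\ge\tanh^2(\sqrt c)\,\mathcal D_{\chi^2}(P)-o(1).$$
With Theorem 3.1 this identifies $\kappa^*_{\chi^2}$.

Let $c^*=\operatorname{artanh}^2\sqrt{\tau/\tau'}$. If $c>c^*$, the test $\mathbb 1\{\hat\tau>\tau\}$ has power tending to one. If $c<c^*$, Theorem 3.1 limits the worst-case power of every level-$\alpha$ test to $\alpha+o(1)$.

For $N=\lceil tk/\log k\rceil$ with $t>0$, condition (2) holds with $c=t$ when $n=N$, and with $c=(2\gamma-1)t$ when $n=\lceil k^\gamma\rceil$. The best worst-case power is nondecreasing in the sample sizes, so the formulas for $N^*$ follow. ∎

### A.5 Proof of Theorem 3.5

**Achievability.** Let $c_-$ and $c_+$ be the infimum and supremum of $\varphi(t)/t^2$. If $r_f=0$, use $\hat\tau=0$. Otherwise $c_-\mathcal D_{\chi^2}\le\mathcal D_f\le c_+\mathcal D_{\chi^2}$. So $c_-$ times the statistic of Section A.4 is valid and certifies $r_f\tanh^2\sqrt c$.

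**Converse.** Fix $t_0,t_1\in(0,1]$ and $h>2\sqrt c$. Repeat the construction of Section A.2 with two changes.

- Multiply the weight of each even type by $t_1^{-2}$ and of each odd type by $t_0^{-2}$, then renormalize.
- Under prior $e\in\{0,1\}$, give each active cell $\eta(x_j)=(1\pm t_e)/2$, with an independent fair sign.

The bounds (10), the membership in $\mathcal P_k$ and the reduction to Poisson data are unaffected. The misfits converge in probability to positive numbers $\tau_0,\tau_1$ with
$$\frac{\tau_0}{\tau_1}=\frac{\varphi(t_0)/t_0^2}{\varphi(t_1)/t_1^2}\,\tanh^2\frac h2 .\tag{12}$$

By (10), the expected number of cells with $A_j\ge4$ is $O(\omega^5n^4/k^3)=o(1)$. Deleting the labels in such cells therefore changes the total variation distance by $o(1)$. Cells with $A_j\le1$ again contribute nothing.

Consider a cell with $M_j=m$ and $A_j\in\{2,3\}$. With $\rho_m$ as in Lemma 3.2, put
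$$W=t_1^{-2}(1+\rho_m)+t_0^{-2}(1-\rho_m)\ge2 .$$
The type is even with conditional probability $t_1^{-2}(1+\rho_m)/W$. Relative to the uniform law, the signs $z_i=2Y_i-1$ in this cell have density
$$1+\frac{1\pm\rho_m}{W}\sum_{i<i'}z_iz_{i'},$$
with the plus sign under prior 1 and the minus sign under prior 0.

These densities differ by at most $3|\rho_m|$. The density under prior 0 is at least the conditional probability of an even type, which is bounded away from zero. So the conditional $\chi^2$-divergence is $O(\rho_m^2)$, and the total variation distance tends to zero as in Section A.2.

If some $\kappa>\tau_0/\tau_1$ were certifiable, comparing $\hat\tau_k$ with a fixed number in $(\tau_0,\kappa\tau_1)$ would distinguish the two priors. Hence $\kappa_f^*\le\tau_0/\tau_1$. Now let $h\downarrow2\sqrt c$ and optimize (12) over $t_0,t_1$. ∎

### A.6 Proof of Theorem 3.6 and Corollary 4.1

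Let $\varepsilon=(\tau'-\tau)/4$. By the Weierstrass theorem there is a polynomial $\Pi(u,b)$, of total degree at most some $D\ge2$, such that
$$d_f-\varepsilon\le\Pi\le d_f\quad\text{on }[0,1]\times[b_0,1-b_0].$$
Replace each monomial $u^ib^r$ by $Y_1\cdots Y_i\,\hat\eta(X_{i+1})\cdots\hat\eta(X_{i+r})$ and symmetrize. The resulting bounded kernel has $\theta_j=\Pi(\bar\eta_j,\bar b_j)$, where $\bar\eta_j$ and $\bar b_j$ are the means of $\eta$ and $\hat\eta$ on $C_j$. It is admissible by Jensen's inequality, because $d_f$ is jointly convex.

Let $\bar d$ be the maximum of $d_f$ on the same rectangle, and put $\tilde k=\lceil k(1+\bar d/\varepsilon)\rceil$. For $P\in\mathcal Q_k$, the cells with $p_j<1/\tilde k$ carry misfit at most $\varepsilon$.

Run Algorithm 1 with $\tilde k$ in place of $k$ and $s=1/2$. Write $\kappa$ for the lower bound on $\Psi$ in (7). If $P\in\mathcal Q_k$ and $\mathcal D_f(P)\ge\tau'$, then
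$$\sum_jp_j\theta_j\Psi(\bar Np_j)\ge\kappa(\tau'-\varepsilon)-\varepsilon .\tag{13}$$
The right side exceeds $\tau+\varepsilon$ once $\kappa$ is close enough to one.

Take $\gamma=1-1/(2D)$, and discard data so that $n=\lceil k^\gamma\rceil$ and $N=\lceil Ck/\log k\rceil$. Then $\ell_D\sim\frac12\log k$, so $\sigma\to0$ and
$$\frac{N\ell_D}{\tilde k}\to\frac C{2(1+\bar d/\varepsilon)} .$$
A large $C$ makes $\kappa$ as close to one as needed. Theorem 3.3 now proves Theorem 3.6.

Part (a) of the corollary follows from Theorem 3.6 and from Theorem 3.1, applied with $n=N=\lceil tk/\log k\rceil$ for a small fixed $t>0$.

For part (b), simulate the unlabeled features required by Theorem 3.6. For $\chi^2$, use the kernel (5), discard labels so that $n\le\tilde k$, and simulate features until $N=\tilde k$. If $n/\sqrt k\to\infty$, then $\ell_2\to\infty$. So $\sigma\to0$ and $\kappa\to1$ by (7), and (13) applies. ∎

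### A.7 Proof of Proposition 4.2

Let $X$ be uniform on $k$ points $x_j$ in distinct cells. Let $\eta(x_j)=(1+\xi_j)/2$, with independent fair signs $\xi_j$. Every such law lies in $\mathcal P_k$ and has misfit $\varphi(1)$.

Condition on the training sample and the score. Let $g_l(j,y)$ be the probability that the test point $(x_j,y)$ is placed in bin $l$, and put
$$w_{jl}=\frac{g_l(j,1)+g_l(j,0)}{2k},\qquad e_{jl}=\frac{g_l(j,1)-g_l(j,0)}{2k}.$$
Then $|e_{jl}|\le w_{jl}$ and $\sum_lw_{jl}=1/k$. When $\eta\equiv1/2$, a test point is exchangeable with its counterfeits, so $\sum_jw_{jl}=1/L$. Hence
$$g_l=\frac1L+\sum_j\xi_je_{jl}\in\Big[0,\frac2L\Big],\qquad\sum_je_{jl}^2\le\frac1{kL}.$$

The training sample reveals at most $n_0$ signs, and the others remain independent and fair. Therefore
$$\mathbb E\sum_l\Big|g_l-\frac1L\Big|\le\frac{n_0}k+\sqrt{\frac Lk}\to0 .$$
For each $k$, some fixed sign vector satisfies the same bound, and we take it to define $P_k$.

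By continuity, for every $\varepsilon>0$ there is $C_\varepsilon$ with $|f(y)|\le\varepsilon+C_\varepsilon|y-1|$ on $[0,2]$. It follows that $L^{-1}\sum_lf(Lg_l)\to0$ in probability. ∎
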